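\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\op}{o_{\mathbb{P}}(1)}

\title{The Moving Blind Spot of Retrained Conformal Test Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal test martingale (CTM) with a fixed score cannot see a shift that preserves the law of that score. Full conformal prediction retrains the model after every example, so the blind spot moves, and it has been suggested that this makes evasion harder. We determine where a data stream can go while its full conformal p-values remain \emph{exactly} IID uniform, for residual scores of linear models trained with a weighted, smooth, strongly convex loss. Bounded streams with a nondegenerate design obey a dichotomy. If the learner minimises a function of its own score, as least squares does, a stream can pass undetected from $P$ to $T$ if and only if $P$ and $T$ have the same training risk. For every other learner in the class, it can pass from $P$ to any $T$. If rare outliers are allowed, every $T$ is reachable in both cases. Against the same adversaries, a frozen score conserves its entire distribution.
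\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal test martingales monitor exchangeability by betting against the uniformity of conformal p-values \citep{vovk2003,vovk2021,alrw2}. When those p-values are IID uniform, no betting strategy has power beyond its level. For a fixed conformity function $A$, Hallberg Szabadv\'ary \citep{source} identified the resulting blind spot with the class
\[
[P]_A=\{T: T\circ A^{-1}=P\circ A^{-1}\}
\]
and described its information geometry.

That work leaves open the case of full, or transductive, conformal prediction, in which $A$ is refitted to the data and the class moves with it. An earlier note \citep{note} proposes, as a speculation, that refitting protects against blindness, because post-change data alter the scores and so disturb the coincidence that hid the change.

We show that an adversary can exploit this motion. At each instant it must draw from the current equivalence class, which imposes infinitely many constraints. But it can also use its examples to move the fitted model, and with it the class. Over a sequence of such moves, at most one constraint survives.

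\textbf{Contributions.}
\begin{enumerate}
\item We prove a conservation law for every stable empirical risk minimiser that scores examples by their loss: uniform p-values force the training risk to stay asymptotically constant, under arbitrary dependence (Section~\ref{sec:background}).
\item For retrained linear models we characterise the moving blind spot. It is either a whole level set of the training risk or the set of all distributions, and an algebraic condition on the learner decides which (Theorem~\ref{thm:main}).
\item We show that rare outliers remove even this last constraint (Theorem~\ref{thm:outliers}), and that undetectable drift can change the width of conformal prediction intervals (Section~\ref{sec:examples}).
\end{enumerate}

\textbf{Earlier work.} Detection of a single change-point is by now well understood, with minimax optimal conformal procedures given in \citep{bhattacharyya}. Dragging a retrained anomaly detector by feeding it acceptable points is a known attack \citep{kloft}, and streams that evade common drift detectors are studied in \citep{hinder}. Several recent papers examine how adaptation can hide a change from a monitor \citep{atarmla,han,minato}. Our question differs in two ways. The whole infinite sequence of p-values must have exactly its null law, and we ask for the exact set of destinations.

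The idea that constraints on velocity need not constrain position comes from Carath\'eodory \citep{caratheodory} and Chow \citep{chow}, although we use no theorem of theirs. Our sampling rules adapt Hill's predictive scheme \citep{hill} and the P\'olya urn \citep{blackwell} to a score that changes with each example.

\section{Background}\label{sec:background}

Let $\ZZ=\XX\times\R^k$, where $\XX$ is a compact metric space, and let $W$ be the quadratic Wasserstein distance between laws on $\ZZ$. A \emph{learner} consists of the following, for some $\kappa\in(0,1]$:
\begin{itemize}
\item a Lipschitz feature map $f\colon\XX\to\R^d$ with $\|f\|\le1$, whose values span $\R^d$;
\item a Lipschitz weight $w\colon\XX\to[\kappa,1]$;
\item a loss $\rho(r)=g(\|r\|)$ on $\R^k$ with $\rho(0)=0$ and a Lipschitz Hessian satisfying $\kappa I\preceq\nabla^2\rho\preceq I$.
\end{itemize}
The upper bounds are normalisations. The \emph{fit} of a law $\mu$ and the \emph{score} of an example are
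\[
\theta(\mu)=\operatorname*{argmin}_{\theta\in\R^{k\times d}}\int w(x)\rho\bigl(y-\theta f(x)\bigr)\,d\mu,
\qquad A_\theta(x,y)=\|y-\theta f(x)\|.
\]
Write $\lambda(\mu)$ for the least eigenvalue of $\int ff^\top d\mu$. The fit is unique when $\lambda(\mu)>0$; otherwise we take the minimiser of least norm.

Given $z_1,z_2,\dots$, let $\mu_n$ be the empirical law of the first $n$ examples and let $\theta_n=\theta(\mu_n)$. At time $n$ the full conformal transducer recomputes $\alpha_i=A_{\theta_n}(z_i)$ for all $i\le n$ and outputs
\begin{equation}\label{eq:p}
p_n=\frac{|\{i\le n:\alpha_i<\alpha_n\}|+\tau_n|\{i\le n:\alpha_i=\alpha_n\}|}{n}.
\end{equation}
The $\tau_n$ are IID uniform on $(0,1)$ and independent of the data. The sign convention for the score is immaterial. Extending the terminology of \citep{note,source}, we call a random stream \emph{cryptic} if $p_1,p_2,\dots$ are IID uniform. On a cryptic stream, every CTM built from these p-values has the same law as under exchangeability.

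Our first result is not restricted to linear models.

\begin{proposition}[Conservation of training risk]\label{prop:conservation}
Let $(A_\theta)_{\theta\in\Theta}$ be any family of scores, and let $\ell(\theta,z)=\psi(A_\theta(z))$ with $\psi$ nondecreasing. Suppose that $\theta_n$ minimises $n^{-1}\sum_{i\le n}\ell(\theta,z_i)$, with minimum $H_n$. Let $E$ be the event that
\[
0\le\ell(\theta_n,z_i)\le K\quad(n\ge m,\ i\le n),\qquad
|\ell(\theta_n,z_i)-\ell(\theta_{n-1},z_i)|\le K/n\quad(n>m,\ i\le n).
\]
There is an absolute constant $C$ such that every cryptic stream satisfies
\[
\E\Bigl[\mathbf 1_E\sup_{n\ge m}|H_n-H_m|\Bigr]\le CKm^{-1/3}.
\]
\end{proposition}

All proofs are in Appendix~\ref{app:proofs}. A frozen score $A$ is the case where $\Theta$ is a single point. Then the proposition applies to every nondecreasing $\psi$ with values in $[0,1]$, and $E$ always holds with $K=1$. So the whole law of a frozen score is conserved: neither dependence nor outliers let a cryptic stream escape $[P]_A$ as $m\to\infty$.

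We now define the corresponding object for a retrained score. Let $\cP_B$ be the set of laws with $\|y\|\le B$ almost surely and $\lambda\ge1/B$, and put $\cP=\bigcup_B\cP_B$. The initial law $P\in\cP$ is assumed to have a Lebesgue density for $y$ given $x$.

A stream \emph{starts from $(P,m)$} if $(z_1,\dots,z_m)$ has law $P^m$ conditioned on $m\lambda(\mu_m)\ge4/\kappa^2$. The conditioning only excludes degenerate initial designs. It preserves exchangeability, the event has probability tending to one, and for $f\equiv1$ and large $m$ the event is certain.

\begin{definition}[Moving blind spot]\label{def:blind}
A law $T\in\cP$ belongs to $\cB(P)$ if for every $\varepsilon>0$ there are constants $B,L$ with the following property. For all large $m$, some cryptic stream starting from $(P,m)$ satisfies, with probability at least $1-\varepsilon$,
\[
\mu_n\in\cP_B\ \text{ for all } n\ge m,\qquad W(\mu_n,T)\le\varepsilon\ \text{ for all } n\ge Lm .
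\]
\end{definition}

We call a stream \emph{tame} when the first condition holds. The second asks it to reach $T$ in linear time and remain there forever. The tolerance $\varepsilon$ concerns the data only; the law of the p-values must be exact.

\section{The Moving Blind Spot}\label{sec:main}

Call the learner \emph{matched} if there is a matrix $\Gamma$ such that
\begin{equation}\label{eq:matched}
w(x)f(x)=\Gamma f(x)\qquad\text{for all }x\in\XX .
\end{equation}
Such a $\Gamma$ is invertible, so the normal equations are equivalent to those with $w\equiv1$. A matched learner therefore minimises the mean of a function of its own score. Its \emph{training risk} is
\[
H(\mu)=\min_\theta\int g(A_\theta)\,d\mu ,
\]
a generalised entropy in the sense of \citep{grunwald}. If $\XX$ is connected and $f$ never vanishes, then \eqref{eq:matched} holds only for constant $w$, because every value of $w$ must be an eigenvalue of $\Gamma$.

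\begin{theorem}[Characterisation of the moving blind spot]\label{thm:main}
For every learner and every initial law $P$ as in Section~\ref{sec:background},
\[
\cB(P)=\begin{cases}\{T\in\cP: H(T)=H(P)\}&\text{if the learner is matched},\\[2pt]
\cP&\text{otherwise.}\end{cases}
\]
The streams can be chosen so that, for $n>m$, the p-value $p_n$ is uniform even conditionally on all earlier examples and p-values.
\end{theorem}

\begin{proof}[Proof sketch]
Necessity follows from Proposition~\ref{prop:conservation}. For sufficiency, the adversary draws each rank uniformly and then supplies an example that will have that rank after retraining. This essentially fixes the size of the residual, but leaves its direction $s$ and the object $x$ free.

Two phases alternate. In a \emph{sorting} phase the adversary fills the sample with examples whose $(x,s)$ depends on the rank $u\in(0,1)$. It leaves unchanged both the fit and the quantile function $q$ of the scores, which requires
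\begin{equation}\label{eq:balance}
\E\bigl[w(x)\,g'(q(u))\,s f(x)^\top\bigr]=0 .
\end{equation}
In a short \emph{pushing} phase it moves the fit by $hU$. The sorted examples are then rescored, and those of rank $u$ move on average by about $hv(u)$, where $v(u)=-\E[s^\top Uf(x)\mid u]$.

For a matched learner, \eqref{eq:balance} permits every small velocity $v$ with $\int g'(q)v=0$. These are the directions tangent to the level set of $H=\int g(q)$. For any other learner it permits every small $v$. The adversary can thus carry $q$ and the fit to their values under $T$, and then switch to $T$.
\end{proof}

For matched learners, the one remaining constraint depends on tameness.

\begin{theorem}[Outliers remove the last constraint]\label{thm:outliers}
Fix any learner and initial law $P$ as in Section~\ref{sec:background}, any probability measure $T$ on $\ZZ$, and $\varepsilon>0$. For all large $m$ there are a time $N$ and a cryptic stream starting from $(P,m)$ such that, with probability at least $1-\varepsilon$, the Prokhorov distance between $\mu_n$ and $T$ is at most $\varepsilon$ for all $n\ge N$.
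\end{theorem}

\begin{proof}[Proof sketch]
When the top rank is drawn, the residual may be arbitrarily large. This raises $H$ above $H(T)$. The construction behind Theorem~\ref{thm:main} then moves the bulk of the data to $T$ and leaves the excess risk in a small fraction of outliers.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Score & Tame streams & Arbitrary streams\\
\midrule
Frozen & the whole score law & the whole score law\\
Retrained, matched & the training risk only & nothing\\
Retrained, unmatched & nothing & nothing\\
\bottomrule
\end{tabular}
\caption{What a cryptic stream must conserve.}
\end{table}

\begin{remark}[Abrupt changes]\label{rem:abrupt}
Retraining does give the protection suggested in \citep{note} against a single change-point. Let the learner be matched, and suppose that $m$ IID examples from $P$ followed by IID examples from $T\in\cP$ form a cryptic stream for infinitely many $m$. Proposition~\ref{prop:conservation}, at $n=2m$ and as $n\to\infty$, gives $H(P)=H(\frac12P+\frac12T)=H(T)$. The fit of the mixture is then optimal for both laws, so $\theta(T)=\theta(P)$. The same argument applies to the distance from the sample mean in the feature space of a bounded continuous characteristic kernel. There it gives $T=P$, so that score has no cryptic change-point at all.
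\end{remark}

\section{Examples: Three Standard Scores}\label{sec:examples}

\textbf{Distance to the mean.} Let $\XX$ be a point, $k=1$, $f=w=1$ and $\rho(r)=r^2/2$. The score is $|y_i-\bar y_n|$, and $\cB(P)$ consists of all compactly supported laws with the same variance as $P$. An abrupt cryptic change cannot move the mean at all, whereas a gradual one can move it anywhere.

The drift can also harm prediction. Under the uniform law on $[-1,1]$, the $95\%$ conformal interval has limiting half-width $0.95$. Let $T$ put mass $0.94$ at any point $c$, and mass $0.03$ at each of $c\pm\sqrt{50}/3$. Both laws have variance $1/3$, and the half-width under $T$ is about $2.36$. The intervals can therefore more than double in width while every p-value has its null law. A frozen residual score rules this out, since the half-width is a quantile of a conserved distribution.

\textbf{Distance to the class centroid.} Let $\XX$ be a finite set of labels, $f$ the one-hot encoding and $y\in\R^k$ an image. Least squares scores each image by its distance from the current mean of its class. Only the total within-class variance is conserved. Subject to that one equation, the class frequencies and all class-conditional distributions can be replaced. The digits-to-letters shift of \citep{source} matches a whole score distribution; against this retrained score, one number has to match.

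\textbf{Normalised residuals.} A common way to handle heteroscedasticity is to fit ordinary least squares on features $\phi$ and use the score $\|y-\theta\phi(x)\|/\sigma(x)$ \citep{papadopoulos,lei}. Let $\sigma$ be fixed, positive and Lipschitz. Replacing $y$ by $y/\sigma(x)$ puts this in our setting, with $f\propto\phi/\sigma$ and $w\propto\sigma^2$. If $\XX$ is connected, $\phi$ includes an intercept and $\sigma$ is not constant, the learner is unmatched. Its blind spot is then all of $\cP$.

\section{Discussion}\label{sec:discussion}

For a fixed score, the instantaneous blind spot is also the set of places that a cryptic stream can reach. Retraining separates these two sets. The first is still cut out by the law of the score, while the second is cut out by at most one equation.

\textbf{Adversarial implications.} Better betting cannot expose our streams. The same holds for CUSUM and Shiryaev--Roberts procedures based on the p-values. After time $m$, it does not even help to choose each bet with full knowledge of the past data.

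\textbf{Conformity function design.} A frozen score and a retrained one protect different things, so there is reason to monitor both. When a score is retrained, matching it to the training loss and enforcing tameness gives a guarantee about the training risk. An arbitrarily small mismatch removes that guarantee.

\textbf{Limitations.} Our adversary knows the learner, sees the past and supplies every example after time $m$. We do not know whether independent streams can reach the same targets. The factor $L$ in our construction is very large, and we have not tried to optimise it. The reachability theorems concern one score at a time and models that are linear in fixed features; only the conservation law is proved more generally.

\textbf{Ethics statement.} The proofs describe a way to evade a monitor. They also identify which guarantees survive such an attack and how to keep them.

\begin{thebibliography}{99}
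\bibitem{atarmla} A.-R. Atarmla. The price of self-calibration: exact evidence budgets and manufactured blind sets in adaptive monitoring. arXiv:2609.23254, 2026.
\bibitem{bhattacharyya} S. Bhattacharyya and A. Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.
\bibitem{blackwell} D. Blackwell and J. B. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Annals of Statistics}, 1:353--355, 1973.
\bibitem{caratheodory} C. Carath\'eodory. Untersuchungen \"uber die Grundlagen der Thermodynamik. \emph{Mathematische Annalen}, 67:355--386, 1909.
\bibitem{chow} W.-L. Chow. \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung. \emph{Mathematische Annalen}, 117:98--105, 1939.
\bibitem{grunwald} P. D. Gr\"unwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics}, 32:1367--1433, 2004.
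\bibitem{note} J. Hallberg Szabadv\'ary. Conformal blindness: a note on $A$-cryptic change-points. arXiv:2601.01147, 2026.
\bibitem{source} J. Hallberg Szabadv\'ary. Information-geometric blind spots of conformal test martingales. arXiv:2610.23131, 2026.
\bibitem{han} W. Han, L. Qu, Z. Li and L. Liang. The premise is the problem: exchangeability failure in self-monitored test-time adaptation. arXiv:2610.07038, 2026.
\bibitem{hill} B. M. Hill. Posterior distribution of percentiles: Bayes' theorem for sampling from a population. \emph{Journal of the American Statistical Association}, 63:677--691, 1968.
\bibitem{hinder} F. Hinder, V. Vaquet and B. Hammer. Adversarial attacks for drift detection. arXiv:2411.16591, 2024.
\bibitem{kloft} M. Kloft and P. Laskov. Security analysis of online centroid anomaly detection. arXiv:1003.0078, 2010.
\bibitem{lei} J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}, 113:1094--1111, 2018.
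\bibitem{minato} R. Minato, F. Popineau, A. Rimmel and B.-L. Doan. The blind spot paradox: when adaptive classifiers defeat drift detectors. arXiv:2610.05853, 2026.
\bibitem{papadopoulos} H. Papadopoulos, A. Gammerman and V. Vovk. Normalized nonconformity measures for regression conformal prediction. In \emph{Proceedings of Artificial Intelligence and Applications}, 2008.
\bibitem{vovk2021} V. Vovk. Testing randomness online. \emph{Statistical Science}, 36:595--611, 2021.
\bibitem{alrw2} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, second edition, 2022.
\bibitem{vovk2003} V. Vovk, I. Nouretdinov and A. Gammerman. Testing exchangeability on-line. In \emph{Proceedings of ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Matrices carry the Frobenius norm, and $\Sph$ is the unit sphere of $\R^k$. Let $q_\mu$ be the left-continuous quantile function of $A_{\theta(\mu)}$ under $\mu$, and put $q_n=q_{\mu_n}$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to functions on $(0,1)$. Constants may always depend on the learner. In the matched case we take $w\equiv1$, which does not change the fit.

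We use two standard facts about $W$. Its square is jointly convex under mixtures, and on the line it equals the $L^2$ distance between quantile functions. Our assumptions on $\rho$ imply that $\nabla\rho(as)=g'(a)s$ for $a\ge0$ and $s\in\Sph$, that $\kappa a\le g'(a)\le a$, and that $g'$ is $1$-Lipschitz.

\subsection{The conservation law}

\begin{proof}[Proof of Proposition~\ref{prop:conservation}]
Take $K=1$ and work on $E$. The optimality of $\theta_{n-1}$ and of $\theta_n$ gives
\[
\ell(\theta_n,z_n)\le nH_n-(n-1)H_{n-1}\le\ell(\theta_{n-1},z_n).
\]
Let $\varphi_n$ be the quantile function of the $n$ losses at time $n$. By \eqref{eq:p}, $\ell(\theta_n,z_n)=\varphi_n(p_n)$. Hence
\begin{equation}\label{eq:increment}
n(H_n-H_{n-1})=\varphi_n(p_n)-H_{n-1}+O(1/n).
\end{equation}
Split the times after $m$ into consecutive blocks $(a,b]$ with $b-a=\lceil a^{2/3}\rceil$, and put $\delta=(b-a)/a$. Within a block, $|H_n-H_a|\le C\delta$. Each of the first $a$ losses changes by at most $\delta$, and at most $\delta a$ examples are added. Therefore
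\[
\varphi_a(u-\delta)-\delta\le\varphi_n(u)\le\varphi_a(u+\delta)+\delta\qquad(a<n\le b),
\]
where $\varphi_a$ is extended by $0$ on the left and by $1$ on the right.

Both bounds are monotone in $u$, vary by at most $1$, and have integrals over $(0,1)$ within $2\delta$ of $H_a$. Let $D$ be the Kolmogorov distance between the uniform law and the empirical law of the p-values in the block. Integration by parts shows, pathwise, that the block average of $\varphi_n(p_n)$ is within $2\delta+D$ of $H_a$. Since $1/n=(1+O(\delta))/a$ in the block, \eqref{eq:increment} yields
\[
|H_b-H_a|\le C\delta(\delta+D).
\]
For IID uniform p-values, $\E D\le C(b-a)^{-1/2}\le C\delta$. The sum of $\delta^2$ over all blocks is at most $C\sum_{n>m}n^{-4/3}\le Cm^{-1/3}$. Adding the oscillation within one block completes the proof.
\end{proof}

Define the \emph{force}
\[
G(\theta,\mu)=\int w(x)\,\nabla\rho\bigl(y-\theta f(x)\bigr)f(x)^\top d\mu ,
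\]
which is minus the gradient of the training objective. Let $\cK_B$ be the set of laws with $\int\|y\|^2d\mu\le B^2$ and $\lambda(\mu)\ge1/B$.

\begin{lemma}[Stability of the fit]\label{lem:fit}
If $\mu$ has a finite second moment and $\lambda(\mu)>0$, then for every $\theta$,
\begin{equation}\label{eq:fit}
\|\theta(\mu)-\theta\|\le\frac{\|G(\theta,\mu)\|}{\kappa^2\lambda(\mu)}.
\end{equation}
If $\mu\in\cK_B$ and $\mu'$ has a finite second moment and $\lambda(\mu')\ge1/B$, then
\begin{equation}\label{eq:lip}
\|\theta(\mu')-\theta(\mu)\|+\|q_{\mu'}-q_\mu\|_2\le C_B\,W(\mu,\mu').
\end{equation}
\end{lemma}

\begin{proof}
The objective is strongly convex with modulus $\kappa^2\lambda(\mu)$, which gives \eqref{eq:fit}. Taking $\theta=0$ shows that $\|\theta(\mu)\|\le B^2/\kappa^2$ on $\cK_B$. At $\theta(\mu)$, the integrand of $G$ changes between $z=(x,y)$ and $z'$ by at most $C_B(1+\|y\|)\operatorname{dist}(z,z')$. By Cauchy--Schwarz, $\|G(\theta(\mu),\mu')\|\le C_BW(\mu,\mu')$, and \eqref{eq:fit} bounds the difference of the fits. Comparing the two scores under an optimal coupling then bounds the difference of the quantile functions.
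\end{proof}

\subsection{Exactly uniform p-values}

Fix countable dense sets $\XX_0\subseteq\XX$ and $\Sph_0\subseteq\Sph$. Say that $z_n$ \emph{has rank $j$} if, after retraining, exactly $j-1$ earlier scores are smaller than its own and the other earlier scores are larger.

\begin{lemma}[Prescribing a rank]\label{lem:step}
Suppose that $\omega:=1/\bigl(\kappa^2(n-1)\lambda(\mu_{n-1})\bigr)\le1/4$, and let $a_1\le\dots\le a_{n-1}$ be the scores at time $n-1$. Given a request $(j,x,s)\in\{1,\dots,n\}\times\XX\times\Sph$, put $j'=\max(j-1,1)$. One can choose $x_n\in\XX_0$ and a ball in $\R^k$ such that every $y_n$ in the ball satisfies
\begin{equation}\label{eq:step}
\operatorname{dist}(x_n,x)\le n^{-2},\qquad
\|y_n-\theta_{n-1}f(x_n)-a_{j'}s\|\le4\omega a_{j'}+n^{-2}.
\end{equation}
Moreover, every such $(x_n,y_n)$ has rank $j$, unless $(y_1,\dots,y_{n-1})$ lies in a Lebesgue null set that depends only on $x_1,\dots,x_{n-1}$.

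If $j=n$ and $R>4(\|\theta_{n-1}\|+a_{n-1})$, the second condition in \eqref{eq:step} may be replaced by $R/2\le\|y_n\|\le R$.
\end{lemma}

\begin{proof}
Take $x_n\in\XX_0$ and $s'\in\Sph_0$ sufficiently close to $x$ and $s$. For $a\ge0$, let $\theta^a$ solve
\begin{equation}\label{eq:normal}
(n-1)G(\theta^a,\mu_{n-1})+w(x_n)\nabla\rho(as')f(x_n)^\top=0 .
\end{equation}
By strong convexity, $\theta^a$ exists, is unique and is $\omega$-Lipschitz in $a$, with $\theta^0=\theta_{n-1}$. If the new response is $y(a)=\theta^af(x_n)+as'$, then \eqref{eq:normal} says that the retrained fit is $\theta^a$. The new score is therefore $a$.

For $i<n$, the function $a\mapsto a-A_{\theta^a}(z_i)$ is strictly increasing and has a unique zero $c_i\ge0$. This zero satisfies
\[
|c_i-A_{\theta_{n-1}}(z_i)|\le\omega c_i\le2\omega A_{\theta_{n-1}}(z_i).
\]
The ordered zeros thus obey $|c_{(i)}-a_i|\le2\omega a_i$. At $a=c_{(j')}$ we obtain
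\[
\|y(a)-\theta_{n-1}f(x_n)-a_{j'}s'\|\le\omega a+|a-a_{j'}|\le4\omega a_{j'} ,
\]
so \eqref{eq:step} holds in a neighbourhood of $y(c_{(j')})$.

Suppose that the $c_i$ are positive and distinct, and set $c_{(0)}=0$ and $c_{(n)}=\infty$. Then $y(a)$ has rank $j$ for $a\in(c_{(j-1)},c_{(j)})$, a nonempty interval with $c_{(j')}$ as an endpoint. Having rank $j$ is an open condition on $y_n$, so the required ball exists. For the last assertion, note that $\|y(c_{(n-1)})\|<R/2$, while $\|y(a)\|\to\infty$ as $a\to\infty$. Hence $\|y(a)\|=3R/4$ for some $a>c_{(n-1)}$.

It remains to show that the $c_i$ are positive and distinct for almost all responses. Fix $(x_n,s')\in\XX_0\times\Sph_0$ and indices $i\ne l$. Since $(n-1)\lambda(\mu_{n-1})\ge4$ and $\|f\|\le1$, there are $d$ further indices whose features form a basis. Suppose that $c_i=c_l=a$. Then residuals $i$ and $l$ at $\theta^a$ both have norm $a$. Because $\nabla\rho$ is a bi-Lipschitz bijection, \eqref{eq:normal} determines the $d$ basis residuals as Lipschitz functions of $a$ and the other residuals.

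Thus $(y_1,\dots,y_{n-1})$ is a locally Lipschitz function of $\theta^a$, the number $a$, two unit vectors and $n-3-d$ free residuals. These parameters have total dimension
\[
kd+1+2(k-1)+k(n-3-d)=k(n-1)-1,
\]
so their image in $\R^{k(n-1)}$ is null. The case $c_i=0$ is the same, with dimension $k(n-2)$. Take the union over the countably many choices of $(x_n,s',i,l)$.
\end{proof}

The choice is made measurable by taking the first suitable pair in an enumeration of points of $\XX_0$ and closed rational balls. A \emph{strategy} issues at each time $n>m$ a request whose rank $j_n$ is uniform given the past, and then draws $y_n$ uniformly from the ball.

\begin{lemma}\label{lem:cryptic}
Every strategy starting from $(P,m)$ produces a cryptic stream, in which $p_n$ is uniform given the past for each $n>m$.
\end{lemma}

\begin{proof}
The quantity $n\lambda(\mu_n)$ is nondecreasing, so $\omega\le1/4$ at every step. Given $x_1,\dots,x_m$, the first $m$ responses have a joint density. Each later object lies in a countable set, and each later response has a conditional density. By induction, the null sets of Lemma~\ref{lem:step} are almost surely avoided. Hence $p_n=(j_n-1+\tau_n)/n$ for $n>m$, which is uniform given the past. The first $m$ p-values are IID uniform because the first $m$ examples are exchangeable \citep{alrw2}.
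\end{proof}

From now on we only need to control where the data go, and for this we use \eqref{eq:step}. The symbol $\op$ denotes a quantity that tends to zero in probability as the starting sample size grows. The convergence is uniform over all samples and choices satisfying the stated bounds. Its rate may depend on every fixed parameter.

\subsection{Following a plan and holding still}

A \emph{plan} $\pi$ is a law of $(u,x,s)\in(0,1)\times\XX\times\Sph$ under which $u$ is uniform. To \emph{run} it, draw IID triples $(u_t,\bar x_t,s_t)$ from $\pi$ and request $(\lceil tu_t\rceil,\bar x_t,s_t)$ at time $t$. For a nonnegative quantile function $q$, let $Q(\theta,q,\pi)$ be the law of $(x,\theta f(x)+q(u)s)$. Under this law the score $A_\theta$ has quantile function $q$, and
\begin{equation}\label{eq:Qlip}
W\bigl(Q(\theta,q,\pi),Q(\theta',q',\pi)\bigr)\le\|\theta-\theta'\|+\|q-q'\|_2 .
\end{equation}

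\begin{lemma}[Following a plan]\label{lem:track}
Fix $B$, $R$ and $L>1$. Start from $\mu_n\in\cK_B$ with responses bounded by $R$, and run a plan $\pi$ until time $N=\lceil Ln\rceil$. Put $\nu=Q(\theta_n,q_n,\pi)$ and $\beta=\|G(\theta_n,\nu)\|$, and let $\nu'$ be the empirical law of the new examples. For large $n$:
\begin{enumerate}
\item[(i)] $\mu_t\in\cP_{R'}$ for $n\le t\le N$, where $R'$ depends only on $B,L,R$;
\item[(ii)] $W(\nu',\nu)\le C\beta(L-1)+\op$, where $C$ depends only on $B$ and an upper bound for $L$, and not on $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout the run, $t\lambda(\mu_t)\ge n/B$, so $\omega\le C/n$. Let $M_t$ be the largest score at time $t$. Only the newest example contributes to $G(\theta_{t-1},\mu_t)$. Hence \eqref{eq:fit} and \eqref{eq:step} give
\[
\|\theta_t-\theta_{t-1}\|\le C(1+M_{t-1})/n,\qquad 1+M_t\le(1+C/n)(1+M_{t-1}).
\]
This proves (i).

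For (ii), the ideal examples $\bar z_t=(\bar x_t,\theta_nf(\bar x_t)+q_n(u_t)s_t)$ are IID from $\nu$. Define
\[
\Delta_t=\frac1n\sum_{i=n+1}^t\operatorname{dist}(z_i,\bar z_i)^2,\qquad
\bar\mu_t=\frac nt\mu_n+\Bigl(1-\frac nt\Bigr)\nu .
\]
All these examples lie in a fixed compact set. Partition it into finitely many small cells and apply Kolmogorov's maximal inequality to the cell counts of the $\bar z_t$. This gives $W(\mu_t,\bar\mu_t)\le\Delta_t^{1/2}+\op$, uniformly in $t\le N$.

Next, $G(\theta_n,\bar\mu_t)=(1-n/t)G(\theta_n,\nu)$, and $A_{\theta_n}$ has quantile function $q_n$ under $\bar\mu_t$. By \eqref{eq:fit}, the fit and the quantile function of $\bar\mu_t$ are within $C\beta(L-1)+o(1)$ of $\theta_n$ and $q_n$. Also $\bar\mu_t\in\cK_C$, with $C$ independent of $R$. So \eqref{eq:lip} yields, uniformly in $t$,
\begin{equation}\label{eq:dev}
\|\theta_t-\theta_n\|+\|q_t-q_n\|_2\le C\bigl(\Delta_t^{1/2}+\beta(L-1)\bigr)+\op .
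\end{equation}

At time $t$, with $j=\lceil tu_t\rceil$, we have $\lceil(t-1)u_t\rceil\in\{j-1,j\}$. Thus $|a_{j'}-q_{t-1}(u_t)|$ is at most the spacing $a_j-a_{j-1}$, and is zero when $j\in\{1,t\}$. Its conditional mean square is at most $M_{t-1}^2/t$. Together with \eqref{eq:step} and (i), this shows that
\[
\E\bigl[\operatorname{dist}(z_t,\bar z_t)^2\mid\text{past}\bigr]
\le C\bigl(\|\theta_{t-1}-\theta_n\|^2+\|q_{t-1}-q_n\|_2^2\bigr)+o(1).
\]
The squared distances are bounded, so the martingale part of $\Delta_t$ is uniformly $\op$. Using \eqref{eq:dev},
\[
\Delta_t\le\frac Cn\sum_{i=n}^{t-1}\bigl(\Delta_i+\beta^2(L-1)^2\bigr)+\op .
\]
Gronwall's inequality gives $\Delta_N\le C\beta^2(L-1)^3+\op$. Finally, $W(\nu',\nu)\le(n\Delta_N/(N-n))^{1/2}+\op$.
\end{proof}

To \emph{hold}, draw $j$ uniformly and call the example with score $a_{j'}$ the \emph{parent}, breaking ties by index. Request rank $j$ together with the parent's object and residual direction (any direction if its residual vanishes). If holding starts at time $n$, each example descends from a unique \emph{root} among the first $n$.

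\begin{lemma}[Holding still]\label{lem:hold}
Fix $B$. Start holding from a sample with $\lambda(\mu_n)\ge1/B$ and responses bounded by $R\ge1$. The following hold uniformly in $R$.
\begin{enumerate}
\item[(i)] For any given set of roots, the share $Y_t$ of the first $t$ examples descending from it satisfies $\sup_{t\ge n}|Y_t-Y_n|=\op$.
\item[(ii)] With probability $1-o(1)$, we have $\lambda(\mu_t)\ge1/(2B)$ for all $t\ge n$, and every response is within $C_BRn^{-1/2}$ of the response of its root.
\end{enumerate}
For fixed $R$, moreover, $\sup_{t\ge n}W(\mu_t,\mu_n)=\op$.
\end{lemma}

\begin{proof}
Given the past, each earlier example is the parent of $z_t$ with probability $1/t$, except for one that has probability $2/t$. So $Y_t-Y_{t-1}$ is bounded by $1/t$ and its conditional mean by $1/t^2$, in absolute value. Doob's inequality gives $\E\sup_t|Y_t-Y_n|\le Cn^{-1/2}$, proving (i).

Let $\hat\mu_t$ be obtained from $\mu_t$ by replacing each example with its root. Applying (i) to the cells of a fine finite partition of $\XX$ shows that $\sup_t|\lambda(\hat\mu_t)-\lambda(\mu_n)|=\op$. For fixed $R$, a partition of $\XX\times\{\|y\|\le R\}$ shows likewise that $\sup_tW(\hat\mu_t,\mu_n)=\op$.

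Consider the time blocks $[M,2M)$ with $M=2^in$, and put $D=\lceil\sqrt M\rceil$. The expected number of parent--child chains with $D+1$ members in one block is at most
\[
\frac M{D!}\Bigl(\sum_{M\le t<2M}\frac2t\Bigr)^D\le\frac{M2^D}{D!}.
\]
The sum over $i\ge0$ tends to zero. So, with probability $1-o(1)$, every line of descent has at most $\lceil\sqrt M\rceil$ members in every block. The sum of $1/t$ over its members born after time $n$ is then at most $Cn^{-1/2}$.

Now use induction on $t$. While $\lambda(\mu_{t-1})\ge1/(2B)$ and the responses are bounded by $2R$, the fit and the scores are at most $C_BR$, and $\omega\le C_B/t$. By \eqref{eq:step}, $z_t$ is then within $t^{-2}$ of its parent in $x$ and within $C_BR/t$ in $y$. It is therefore within $Cn^{-1/2}$ of its root in $x$ and within $C_BRn^{-1/2}$ in $y$. For large $n$, comparison with $\hat\mu_t$ restores the induction hypothesis. This proves (ii) and the final claim.
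\end{proof}

\subsection{Steering}

The next proposition is the core of the construction. In it, $P$ need not have a density.

\begin{proposition}[Steering]\label{prop:steer}
For all $B$ and $\varepsilon>0$ there are $\delta>0$, $n_0$, $B'$ and $L$ with the following property. Let $P,T\in\cP_B$ satisfy $\|q_P\|_1,\|q_T\|_1\ge1/B$, and suppose that $H(P)=H(T)$ if the learner is matched. From any sample of size $n\ge n_0$ with $\mu_n\in\cP_B$ and $W(\mu_n,P)\le\delta$, some strategy achieves, with probability at least $1-\varepsilon$,
\[
\mu_N\in\cP_{B'}\ \text{ for all }N\ge n,\qquad W(\mu_N,T)\le\varepsilon\ \text{ for all }N\ge Ln .
\]
\end{proposition}

\begin{proof}
We use a step size $h\le1/2$ with $1/h$ an integer. Constants $C$, and those in $O(\cdot)$, depend on $B$ but not on $h$. Put $\chi=1$ if the learner is matched and $\chi=0$ otherwise.

\emph{Step 1: sorting plans.} There are a finite set $\XX^*\subseteq\XX$ whose features span $\R^d$ and a function $\gamma\colon\XX^*\to[-1,1]$ such that
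\begin{equation}\label{eq:design}
\xi:=\E^*[\gamma f]\ne0,\qquad \E^*[\gamma wf]=\chi\xi ,
\end{equation}
where $\E^*$ is the uniform average over $\XX^*$. This is clear when $w\equiv1$.

In the unmatched case, suppose that every finite relation $\sum\gamma_iw(x_i)f(x_i)=0$ implied $\sum\gamma_if(x_i)=0$. Then $w(x)f(x)\mapsto f(x)$ would extend to a linear map of $\R^d$ onto itself, and its inverse would satisfy \eqref{eq:matched}. So some relation violates the implication. Rescale it, and add points with $\gamma=0$ until the features span.

Fix $e\in\Sph$. For measurable $b\colon(0,1)\to[-1,1]$, define a plan $\pi_b$ as follows. The object $x$ is uniform on $\XX^*$ and independent of $u$, and $s=\pm e$ has conditional mean $\gamma(x)b(u)e$. By \eqref{eq:design},
\begin{equation}\label{eq:sort}
G\bigl(\theta,Q(\theta,q,\pi_b)\bigr)=\chi\langle g'(q),b\rangle\,e\xi^\top,\qquad
\E\bigl[sf(x)^\top\mid u\bigr]=b(u)\,e\xi^\top .
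\end{equation}

\emph{Step 2: the route, and pushing plans.} For $\zeta\in[0,1]$ let
\[
\bar q_\zeta=c_\zeta\bigl((1-\zeta)q_P+\zeta q_T\bigr).
\]
Take $c_\zeta=1$ if $\chi=0$. If $\chi=1$, define $c_\zeta>0$ by $\int g(\bar q_\zeta)=H(P)$, so that $c_0=c_1=1$. The bounds on $g'$ and the implicit function theorem show that $1/C\le c_\zeta\le C$ and that $c_\zeta$ has two derivatives bounded by $C$. In particular $\|\bar q_\zeta\|_1\ge2\underline q$ for a constant $\underline q\in(0,1]$ depending only on $B$.

Consider plans in which $(x,s)$ is independent of $u$, the object $x$ is uniform on $\XX^*$, and $\bar s(x)=\E[s\mid x]$ is an arbitrary point of the unit ball. Their force is
\[
G\bigl(\theta,Q(\theta,q,\pi)\bigr)=\Bigl(\int g'(q)\Bigr)\,\E^*[w\bar sf^\top].
\]
The features span $\R^d$. Hence there is $\eta>0$, depending only on $B$, such that whenever $\|q\|_1\ge\underline q$, every matrix of norm at most $\eta$ is the force of such a \emph{pushing plan}. Note that $\eta$ does not depend on $\theta$.

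Put $U_*=-\eta\,e\xi^\top/\|\xi\|$ and $v_0=\eta\|\xi\|$. Choose an integer $S$ with $\|\partial_\zeta\bar q_\zeta\|_\infty\le Sv_0/2$ for all $\zeta$. The route $(\tilde\theta_t,\tilde q_t)$ has two legs.
\begin{itemize}
\item On $[0,S]$, let $\tilde\theta_t=\theta(P)+tU_*$ and $\tilde q_t=\bar q_{t/S}$.
\item On $[S,S']$, let $\tilde q_t=q_T$, and let $\tilde\theta_t$ move to $\theta(T)$ at a constant velocity of norm at most $\eta$.
\end{itemize}
The integers $S$ and $S'$ can be chosen to depend only on $B$.

\emph{Step 3: one cycle.} Let $t<S'$ be a multiple of $h$. Let $U$ and $v$ be the right derivatives of $\tilde\theta$ and $\tilde q$ at $t$. Then
\[
\|U\|\le\eta,\qquad\|v\|_\infty\le v_0/2,\qquad\chi\langle g'(\tilde q_t),v\rangle=0,\qquad
\|\tilde q_{t+h}-\tilde q_t-hv\|_\infty\le Ch^2 .
\]
Suppose that the current empirical law $\mu$ has fit $\theta$ and quantile function $q$, with
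\begin{equation}\label{eq:near}
D_\theta:=\|\theta-\tilde\theta_t\|\le1,\qquad D_q:=\|q-\tilde q_t\|_2\le\kappa\underline q .
\end{equation}
We construct two phases after which the errors $D_\theta'$ and $D_q'$, measured at route time $t+h$, satisfy
\begin{equation}\label{eq:recursion}
D_\theta'\le D_\theta+Ch^2+\op,\qquad (D_q')^2\le(1+Ch)D_q^2+Ch^2+\op .
\end{equation}

By \eqref{eq:near}, $\|q\|_1\ge\underline q$. Set
\[
\Lambda=\chi\,\frac{\langle g'(q),v\rangle}{\int g'(q)},\qquad b=\frac{v-\Lambda}{v_0}.
\]
Since $g'$ is $1$-Lipschitz, $|\Lambda|\le\|v\|_\infty D_q/(\kappa\underline q)\le v_0/2$, so $|b|\le1$. Let $\nu_b=Q(\theta,q,\pi_b)$. By \eqref{eq:sort},
\begin{equation}\label{eq:velocity}
G(\theta,\nu_b)=0,\qquad-\E_{\pi_b}\bigl[s^\top Uf(x)\mid u\bigr]=v(u)-\Lambda .
\end{equation}
On the first leg the second identity uses $U=U_*$. On the second leg $v$, $\Lambda$ and $b$ all vanish.

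\emph{Sort.} Run $\pi_b$ until the sample size has grown by the factor $1/h$. Lemma~\ref{lem:track} applies with $\beta=0$. The empirical law is therefore within $\op$ of
\[
\mu^\circ=h\mu+(1-h)\nu_b .
\]
This law has fit exactly $\theta$ and quantile function exactly $q$. It lies in $\cK_C$ with $C$ independent of $h$, because $\|\theta\|+\|q\|_2\le C$ and at least half of its mass has objects uniform on $\XX^*$.

\emph{Push.} Let $\mathcal J=-\partial_\theta G(\theta,\mu^\circ)$, an operator of norm at most $1$. Choose a pushing plan $\pi$ such that $\nu=Q(\theta,q,\pi)$ satisfies $G(\theta,\nu)=\mathcal JU$. Run it until the sample size has grown by the factor $1/(1-h)\le2$. By Lemma~\ref{lem:track}, \eqref{eq:lip} and \eqref{eq:Qlip}, the new examples have an empirical law $\nu'$ with $W(\nu',\nu)\le Ch+\op$. The whole empirical law is now within $\op$ of
\[
\mu^*=(1-h)\mu^\circ+h\nu' .
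\]
By \eqref{eq:lip}, it suffices to prove \eqref{eq:recursion} for $\mu^*$.

\emph{The new fit.} Put $\theta'=\theta+hU$. Since $\nabla^2\rho$ is Lipschitz,
\[
G(\theta',\mu^*)=(1-h)\bigl(-h\mathcal JU+O(h^2)\bigr)+h\bigl(\mathcal JU+O(h)+\op\bigr)=O(h^2)+\op .
\]
By \eqref{eq:fit}, $\|\theta(\mu^*)-\theta'\|\le Ch^2+\op$. This is the first half of \eqref{eq:recursion}. It also allows us to compute the scores at $\theta'$ in proving the second half.

\emph{The new scores.} Write $\mu^*=(1-h)^2\nu_b+h(1-h)\mu+h\nu'$ and $\tilde q=\tilde q_{t+h}$. For each component we bound the squared Wasserstein distance between its law of $A_{\theta'}$ and the law with quantile function $\tilde q$.

For $\mu$ and $\nu'$, the law of $A_{\theta'}$ is within $Ch+\op$ of the law with quantile function $q$. The squared distance is thus at most $D_q^2+Ch+\op$. These two components have total weight at most $2h$.

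For $\nu_b$, couple through $u$. We have $\|qs-hUf\|\ge q-hs^\top Uf$ and $\tilde q\ge0$, so pointwise
\[
\bigl(\|qs-hUf\|-\tilde q\bigr)^2\le(q-\tilde q)^2-2h(q-\tilde q)\,s^\top Uf+h^2\eta^2 .
\]
By \eqref{eq:velocity}, the expectation of the right side is
\[
\|q-\tilde q\|_2^2+2h\langle q-\tilde q,v-\Lambda\rangle+h^2\eta^2
=D_q^2-2h\Lambda\int(q-\tilde q_t)+O(h^2).
\]
Since $|\Lambda|\le CD_q$, this is at most $(1+Ch)D_q^2+Ch^2$. Convexity of $W^2$ now gives the second half of \eqref{eq:recursion}.

\emph{Step 4: iteration.} Take $\delta=h$, so that both errors start at $O(h)$ by \eqref{eq:lip}. Perform $S'/h$ cycles, and switch to holding if \eqref{eq:near} ever fails. By Lemma~\ref{lem:track}(i), the empirical law stays in $\cP_{R'}$ during the cycles, where $R'$ depends on $B$ and $h$ but not on $n$. This justifies the uniformity of the finitely many $\op$ terms.

With probability tending to one, each of those terms is at most $h^2$. Iterating \eqref{eq:recursion} then gives $D_\theta\le Ch$ and $D_q^2\le Ch$ at every cycle. For small $h$ this maintains \eqref{eq:near}. We finish at an empirical law in $\cK_C$ whose fit $\theta$ and quantile function $q$ satisfy
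\[
\|\theta-\theta(T)\|+\|q-q_T\|_2\le C\sqrt h .
\]

\emph{Step 5: arrival.} Under $T$, let $u$ be the randomised probability integral transform of $A_{\theta(T)}$, and let $s$ be the direction of the residual (or $e$ if the residual vanishes). The law $\pi_T$ of $(u,x,s)$ is a plan with $Q(\theta(T),q_T,\pi_T)=T$. For $\nu=Q(\theta,q,\pi_T)$ we have $W(\nu,T)\le C\sqrt h$ and
\[
\|G(\theta,\nu)\|=\|G(\theta,\nu)-G(\theta(T),T)\|\le\|q-q_T\|_1\le C\sqrt h .
\]
Run $\pi_T$ until the sample size has grown by a factor $K$. By Lemma~\ref{lem:track}, the empirical law is then within
\[
CK^{-1/2}+C_K\sqrt h+\op
\]
of $T$, where $C_K$ does not depend on $h$. Choose $K$ and then $h$ to make the first two terms sum to at most $\varepsilon/2$. Now hold forever, and apply Lemma~\ref{lem:hold}. The time before holding begins is at most a constant multiple of $n$.
\end{proof}

\subsection{Proofs of the theorems}

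\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Let the learner be matched and let $T\in\cB(P)$. On the event that $\mu_n\in\cP_B$ for all $n\ge m$, inequality \eqref{eq:fit} gives $\|\theta_n\|\le C_B$ and, for $n>m$, $\|\theta_n-\theta_{n-1}\|\le C_B/n$. Proposition~\ref{prop:conservation} therefore applies with $\psi=g$.

By \eqref{eq:lip}, $H$ is continuous in $W$ at every point of $\cP$, and in particular $H(\mu_m)\to H(P)$ in probability. So for each $\varepsilon\in(0,1)$ there is a law $\mu$ with $W(\mu,T)\le\varepsilon$ and $|H(\mu)-H(P)|\le\varepsilon$. Continuity at $T$ gives $H(T)=H(P)$.

\emph{Sufficiency.} The responses under $P$ have a conditional density, so $q_P\ne0$. In the matched case, $H(T)=H(P)$ then implies $q_T\ne0$. In the unmatched case we can arrange $q_T\ne0$ by adding arbitrarily small independent noise to the response.

For large $B$, the laws $P$ and $T$ satisfy the hypotheses of Proposition~\ref{prop:steer}. With probability tending to one, $\mu_m\in\cP_B$ and $W(\mu_m,P)\le\delta$. On that event use the steering strategy, and otherwise hold. By Lemma~\ref{lem:cryptic}, the stream is cryptic and has the stated conditional uniformity.
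\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers}]
The set $\cP$ is weakly dense, so assume that $T\in\cP$. The Prokhorov distance is at most $W^{2/3}$, so Theorem~\ref{thm:main} settles the unmatched case. Let the learner be matched. It suffices to prove the claim for $\varepsilon<1$ with a fixed multiple of $\varepsilon$ in its place. Fix $B$ such that $\mu_m\in\cP_B$ with probability tending to one.

Hold from time $m$ until the first time $t_0$ at which the top rank is drawn. For an integer $K\ge1/\varepsilon$,
\[
\mathbb P(t_0>Km)=\prod_{t=m+1}^{Km}(1-1/t)=1/K\le\varepsilon .
\]
By Lemma~\ref{lem:hold}, $\mu_{t_0-1}\in\cP_{2B}$ with probability $1-o(1)$. At time $t_0$, use the last assertion of Lemma~\ref{lem:step} to insert an outlier with $R/2\le\|y\|\le R$, and then hold again. The large constant $R\ge\sqrt m$ is chosen below. Whenever a prescribed step is unavailable, the strategy simply holds.

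Let $Y_n$ be the share of the first $n$ examples formed by the outlier and its descendants. Their number increases at time $n$ with conditional probability at least $1/n$ times its current value. It therefore dominates a P\'olya urn started with one marked ball among $t_0+1$. The marked proportion in that urn has an almost surely positive limit. Hence there is $\vartheta>0$, depending on $m$, $K$ and $\varepsilon$ but not on $R$, such that $\inf_{n\ge t_0}Y_n\ge\vartheta$ with probability at least $1-2\varepsilon$.

Apply Lemma~\ref{lem:hold} from time $t_0$, recalling that it is uniform in $R$. We have $\sup_nY_n=\op$. With probability $1-o(1)$, for all $n\ge t_0$:
\begin{itemize}
\item $\lambda(\mu_n)\ge1/(8B)$;
\item the outlier and its descendants satisfy $R/4\le\|y\|\le2R$;
\item all other examples satisfy $\|y\|\le C_BRm^{-1/2}$.
\end{itemize}
By \eqref{eq:fit} with $\theta=0$, we get $\|\theta_n\|\le C_BR(m^{-1/2}+Y_n)$. With probability $1-o(1)$ this is at most $R/8$ for all $n\ge t_0$, so the descendants have scores of at least $R/8$. Choosing $R$ large, we obtain with probability at least $1-3\varepsilon$ that, for all $n\ge Km$,
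\[
H(\mu_n)\ge\vartheta\kappa R^2/128\ge H(T),\qquad\|q_n\|_1\ge\vartheta R/8\ge1 .
\]

For $a\ge0$, let $T_a$ be the law of $(x,\theta(T)f(x)\pm ae)$, where $x$ has its law under $T$ and the sign is fair and independent. By symmetry, $G(\theta(T),T_a)=0$. Thus $T'=(1-\varepsilon)T+\varepsilon T_a$ has fit $\theta(T)$ and
\[
H(T')=(1-\varepsilon)H(T)+\varepsilon g(a).
\]
At a late time $n$, choose $a$ so that $H(T')=H(\mu_n)$. Both $a$ and $H(\mu_n)$ are bounded independently of $n$, and $H(\mu_n)\ge\kappa/2$. So the pair $(\mu_n,T')$ satisfies the hypotheses on $(P,T)$ in Proposition~\ref{prop:steer}, with a bound that does not depend on $n$.

Take $n\ge Km$ beyond the corresponding $n_0$, and steer to $T'$ with accuracy $\varepsilon^{3/2}$. The law $T'$ is within $\varepsilon$ of $T$ in total variation. Hence, with probability at least $1-4\varepsilon$, the empirical law is within Prokhorov distance $2\varepsilon$ of $T$ from time $Ln$ onwards. The stream is cryptic by Lemma~\ref{lem:cryptic}.
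\end{proof}

\end{document}
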